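# Nearly Universal Orthonormal Bases for Countably Many Unrelated Multiresolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One tensor product basis is known to be optimal for $m$-term approximation of anisotropic Hölder–Nikol'skii classes that share their coordinate axes. We show that in $L_2$, at the price of an arbitrarily small loss in the exponent, no common geometry is needed. Take countably many measure-preserving maps from a probability space to tori, with no regularity and no relation between them. We prove that there is one orthonormal basis in which the greedy algorithm has error $O(m^{-g(R)+\varepsilon})$ on every class $NH_q^R$, $1\le q\le\infty$, $g(R)>(1/q-1/2)_+$, in each of these coordinate systems. The exponent $g(R)$ is best possible for each single class. This follows from a theorem on countable families of locally defined multiresolutions. For the corresponding classes with $q<1$ the worst-case loss in the exponent is exactly $1/q-1$, and it occurs already for two multiresolutions.

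*AMS classification:* 41A25, 41A46, 42C40.

*Key words and phrases:* Best $m$-term approximation, Universal basis, Greedy algorithm, Multiresolution, Small-set expansion.

## 1. Introduction

This paper asks when one orthonormal basis can serve many smoothness classes. Let $(\Omega,\mu)$ be a probability space for which the real space $L_2=L_2(\mu)$, with norm $\|\cdot\|$, is separable and infinite-dimensional. Let $\mathbf O$ be the set of its orthonormal bases. For $\Phi=\{\varphi_i\}\in\mathbf O$ let $G_m(f,\Phi)$ be the sum of the $m$ largest terms in the expansion of $f$. This greedy approximant is a best $m$-term approximant. For a class $F$ put

$$\sigma_m(F,\Phi):=\sup_{f\in F}\|f-G_m(f,\Phi)\|,\qquad \sigma_m(F,\mathbf O):=\inf_{\Phi\in\mathbf O}\sigma_m(F,\Phi).$$

For $R=(R_1,\dots,R_d)$, $R_j>0$, the class $NH_q^R$ consists of the functions on $\mathbf T^d$ with $\|f\|_q\le1$ whose difference of order $[R_j]+1$ and step $t$ in $x_j$ has $L_q$-norm at most $|t|^{R_j}$, for each $j$. Write $g(R):=(\sum_jR_j^{-1})^{-1}$.

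Temlyakov [16] called a basis *universal* for a collection of classes if, on each of them, it is within a constant factor of the best basis. He proved that a tensor product basis gives the optimal order $m^{-g(R)}$ in $L_p$, $2\le p<\infty$, for all $1<q<\infty$ and $g(R)>(1/q-1/p)_+$. Later work describes anisotropic spaces by hyperbolic wavelets [1], [14] and gives universal recovery algorithms [2]. In these results the classes have the same axes and the measure is a product, so the underlying projections commute.

We show that the phenomenon does not depend on this structure. A *coordinate map* is a measurable map $\kappa:\Omega\to\mathbf T^d$ that carries $\mu$ to the normalized Lebesgue measure. Put $NH_q^R(\kappa):=\{f\circ\kappa:f\in NH_q^R\}$.

**Theorem 1.1.** *For any sequence of coordinate maps $\kappa_\nu:\Omega\to\mathbf T^{d_\nu}$ there is $\Phi\in\mathbf O$ such that, for all $\nu$, $1\le q\le\infty$, $g(R)>(1/q-1/2)_+$, and $\varepsilon>0$,*

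$$m^{-g(R)}\ll\sigma_m(NH_q^R(\kappa_\nu),\mathbf O)\le\sigma_m(NH_q^R(\kappa_\nu),\Phi)\ll m^{-g(R)+\varepsilon}.\tag{1.1}$$

The sequence may contain, at the same time, volume-preserving diffeomorphisms, projections onto groups of variables, measure-preserving space-filling curves, and arbitrary measurable rearrangements. The case $q\ge2$ is elementary, because one can interleave good linear subspaces and orthogonalize. For $q<2$ that argument gives only the exponent $g(R)-(1/q-1/2)$ of linear approximation. Theorem 1.1 says that the whole gain in the exponent due to nonlinearity is available in all the coordinate systems at once.

The property responsible for this is locality.

**Definition 1.1.** A *local space* over a finite measurable partition $\mathcal P$ of $\Omega$ is a space $V=\bigoplus_{c\in\mathcal P}V(c)$, where $V(c)\subset L_2$ consists of functions vanishing outside the cell $c$. Its *local dimension* is $\max_c\dim V(c)$. An *atom* of $V$ is an element of some $V(c)$ of norm at most 1.

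A *multiresolution* $\mathcal V$ is a sequence $V_0\subset V_1\subset\cdots$ of local spaces over partitions $\mathcal P_k$ with the following properties for some constant $b$: the local dimensions are at most $b$, $\#\mathcal P_k\le b2^k$, and every cell of $\mathcal P_k$ is a union of at most $b$ cells of $\mathcal P_{k+1}$.

Nothing is assumed about the measures of the cells or about the functions in $V(c)$. Our main result is the following.

**Theorem 1.2.** *For any countable family of multiresolutions there is $\Phi\in\mathbf O$ with the following property. For each member $\{V_k\}$ of the family and all $\varepsilon,A>0$ there is $C$ such that every atom $a$ of every $V_k$ satisfies*

$$\sum_i|\langle a,\varphi_i\rangle|\le C2^{\varepsilon k},\tag{1.2}$$

$$\Big(\sum_{i>m}|\langle a,\varphi_i\rangle|^2\Big)^{1/2}\le Cm^{-A},\qquad m\ge2^{(1+\varepsilon)k}.\tag{1.3}$$

Let $0<q\le2$, $\beta:=1/q-1/2$, and $r>\beta$. Denote by $H_q^r(\mathcal V)$ the class of sums

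$$f=\sum_{k\ge0}f_k,\qquad f_k\in V_k,\qquad\Big(\sum_{c\in\mathcal P_k}\|1_cf_k\|^q\Big)^{1/q}\le2^{-k(r-\beta)}.$$

**Theorem 1.3.** (i) *For the basis of Theorem 1.2, every member $\mathcal V$ of the family, $0<q\le2$, $r>\beta$, and $\varepsilon>0$,*

$$\sigma_m(H_q^r(\mathcal V),\Phi)\ll m^{-r+(1/q-1)_++\varepsilon}.$$

(ii) *There are two copies $\mathcal V^1,\mathcal V^2$ of the Haar multiresolution on one probability space such that, for $0<q<1$ and $r>\beta$, no orthonormal basis gives an order $m^{-r'}$ with $r'>r-(1/q-1)$ on both $H_q^r(\mathcal V^1)$ and $H_q^r(\mathcal V^2)$.*

Each class in (ii) has the order $m^{-r}$ in its own Haar system. Thus $q=1$ is the exact boundary of the phenomenon.

Our universality is weaker than that of [16] in three respects. The error is measured only in $L_2$, there is a factor $m^\varepsilon$, and the constants depend on the class. We do not know whether $m^\varepsilon$ can be removed. The proof gives no explicit formula for $\Phi$.

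Bases adapted to one nested sequence of partitions, for a general measure, are well known [3], [8], [12]; some special multi-parameter structures are treated in [11]. We know of no earlier result for unrelated partitions. The closest analytic work concerns graphs. Two partitions define a weighted bipartite graph, and the projection onto the sum of the two spaces of step functions is, up to signs, its electrical flow projection. This projection has a logarithmic $\ell_1$-bound on expanders [10] and a polylogarithmic bound on average on all graphs, although its $\ell_1$-norm can grow like a power [15]. We need any number of partitions and arbitrary local spaces.

Several ideas are borrowed. The removal of small nonexpanding sets, and the link between expansion and flat eigenspaces, come from [4], [5]. Lemma 2.4 adapts the Weinberg–van Winter equation for many-particle operators [13, Section XIII.5]. The first step of Lemma 3.1 is outlier removal as in [7], and Lemma 5.1 is a discrete form of Alpert's construction [3].

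In Section 2 we put finitely many partitions into a regular position on a large set. In Section 3 we deal with almost linear dependence between the local spaces. Section 4 contains a finite version of Theorem 1.2, and Section 5 joins the scales. Theorems 1.1 and 1.3 are proved in Section 6.

We write $\ll$ for an inequality with a constant independent of $m$ and $k$. The $L_p$-norm is $\|\cdot\|_p$, and $|\cdot|_q$ is the $\ell_q$-norm of a coefficient vector.

## 2. Regular Systems of Partitions

In Sections 2 and 3 the integer $K$ is fixed. All other objects depend on a parameter $n$ that tends to infinity along a sequence, and statements are meant for large $n$.

A quantity is *moderate* if it is at most $n^{o(1)}$. A quantity in $(0,1]$ is *mild* if its reciprocal is moderate. The letter $L$ denotes moderate quantities that may change from line to line. We use two simple facts:

- For countably many moderate sequences there is one moderate sequence that eventually majorizes each of them.
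- If a bound is moderate for every sequence of admissible choices, then it is moderate uniformly in the choices. (Take a nearly worst choice for each $n$.)

The space $\Omega$ is now finite, with points of positive measure. The letters $I,I',S$ denote nonempty subsets of $\{1,\dots,K\}$.

**Definition 2.1.** Partitions $\mathcal P_I$ form a *regular system* if $\mathcal P_I$ refines $\mathcal P_{I'}$ for $I\subset I'$ and the following hold.

(R1) There are constants $\alpha_I\in[0,1]$ such that the cells of $\mathcal P_I$ have measure $n^{-\alpha_I+o(1)}$, uniformly.

(R2) For every mild $\tau$ there is a mild $\gamma$ with this property. If $c\in\mathcal P_{I\cup I'}$, and $A,B\subset c$ are unions of cells of $\mathcal P_I$ and $\mathcal P_{I'}$, respectively, with $\mu(A),\mu(B)\le\gamma\mu(c)$, then

$$\mu(A\cap B)\le\tau(\mu(A)+\mu(B)).$$

**Lemma 2.1.** *Let $\mathcal P_1,\dots,\mathcal P_K$ have at most $n$ cells each. Along a subsequence there is a set of mild measure which, with the normalized measure, carries a regular system in which $\mathcal P_{\{j\}}$ is the trace of $\mathcal P_j$.*

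**Proof.** Join two points of a set $E$ if they share a cell of some $\mathcal P_i$, $i\in I$. Call the connected components the $I$-components of $E$, and let $m_I(E)$ be the largest of their measures. It is monotone in $E$, and $m_I(E)\ge\mu(E)/n$.

Take the sets $I$ one after another. Let $\alpha_I\in[0,1]$ be the supremum of the limits of $-\log_nm_I(E)$ over all subsequences and all subsets $E$ of mild measure. A diagonal choice attains this supremum. Pass to that subsequence, replace $\Omega$ by $E$, and normalize the measure. By monotonicity and maximality, later steps do not change the limit.

In the end $m_I(\Omega)=n^{-\alpha_I+o(1)}$ for every $I$. By maximality, for each integer $t\ge1$ there is $\delta_t>0$ such that, for large $n$ and all $F\subset\Omega$,

$$m_I(F)\le n^{-\alpha_I-1/t}\quad\Longrightarrow\quad\mu(F)\le n^{-2\delta_t}.\tag{2.1}$$

Let $\mathcal P_I$ be the partition of $\Omega$ into $I$-components.

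Fix $t$. Delete the cells of each $\mathcal P_I$ that have measure at most $n^{-\alpha_I-1/t}$. By (2.1) this costs at most $2^Kn^{-2\delta_t}$.

Next, for each pair $I,I'$, choose a maximal family of pairs $(A_i,B_i)$ of the following kind. The $A_i$ are disjoint unions of cells of $\mathcal P_I$, the $B_i$ are disjoint unions of cells of $\mathcal P_{I'}$, and

$$\mu(A_i),\mu(B_i)\le n^{-\alpha_{I\cup I'}-1/t},\qquad\mu(A_i\cap B_i)>n^{-\delta_t}(\mu(A_i)+\mu(B_i)).$$

Every $(I\cup I')$-component of $\bigcup_i(A_i\cap B_i)$ lies in a single $A_i\cap B_i$. Hence (2.1) gives $\sum_i(\mu(A_i)+\mu(B_i))\le n^{-\delta_t}$. Delete all $A_i$ and $B_i$.

Make these deletions for all $t\le t(n)$, where $t(n)\to\infty$ so slowly that their total measure is at most $1/4$. Then, as long as the nonempty remainder of some cell of some $\mathcal P_I$ has less than $2^{-K-2}$ of the measure of that cell, delete this remainder. This costs at most another $1/4$.

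The traces on the remaining set satisfy (R1). Consider sets $A,B$ as in (R2), with $\gamma=n^{-2/t}$ and $t$ fixed. Completing their cells increases their measures by at most $2^{K+2}$ times. The completed sets avoid the $A_i$ and the $B_i$, respectively. Maximality therefore gives the inequality in (R2) with the factor $2^{K+2}n^{-\delta_t}$, which is eventually less than any given mild $\tau$. It remains to let $t$ grow slowly with $n$. ∎

From now on a regular system is fixed.

**Lemma 2.2.** *For every mild $\theta$ there are mild numbers $\theta=\theta_1\ge\dots\ge\theta_K$ with the following property. Call $F$ closed if every cell $c\in\mathcal P_I$, for every $I$, either lies in $F$ or satisfies $\mu(c\cap F)\le\theta_{|I|}\mu(c)$. Then every set $B$ lies in a smallest closed set $\overline B$, and $\mu(\overline B)\le L\mu(B)$.*

**Proof.** Intersections of closed sets are closed, so $\overline B$ exists. Put $\pi_0=1$ and $\pi_s=2^{-K-3}\theta_s\pi_{s-1}$. For $s\ge2$ put $\theta_s=\gamma\theta_{s-1}/2$, where $\gamma$ corresponds to $\tau=\pi_{s-1}$ in (R2).

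Start with $B$ and add violating cells one at a time, always choosing one with the largest possible $|I|$. Let $A_I$ be the union of the added cells of $\mathcal P_I$, and put $x:=\max_I\pi_{|I|}\mu(A_I)$.

Let $I,I'$ be incomparable, $s=|I\cup I'|$, and $c^*\in\mathcal P_{I\cup I'}$. Consider the last cell $c\subset c^*$ added from $\mathcal P_I$ or $\mathcal P_{I'}$. Just before that step $c^*$ was not violating, so its covered part had measure at most $\theta_s\mu(c^*)$. Since $c$ was violating, $\theta_{s-1}\mu(c)\le\theta_s\mu(c^*)$. Thus $(A_I\cup A_{I'})\cap c^*$ has measure at most $\gamma\mu(c^*)$. Summing (R2) over $c^*$ gives $\mu(A_I\cap A_{I'})\le2x$.

When a cell of $\mathcal P_I$ is added, it meets no earlier cell with index containing $I$. Therefore

$$\theta_{|I|}\mu(A_I)\le\mu(B)+2^Kx/\pi_{|I|-1}+2^{K+1}x.$$

The last two terms account for the indices $I'\subsetneq I$ and for the incomparable indices. It follows that $x\le\mu(B)+3x/8$, and so $\mu(\overline B)\le(1+2^{K+1}/\pi_K)\mu(B)$. ∎

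Let $E_I$ be the conditional expectation with respect to $\mathcal P_I$. For a scalar or vector-valued function $u$ put $M_Iu:=(E_I|u|^2)^{1/2}$. A linear operator $X$ between spaces of such functions has *type $I$* if it commutes with multiplication by $1_c$ for all $c\in\mathcal P_I$ and if, for every fixed $p>2$ and every mild $\tau$, there is $L$ such that

$$\|(|Xu|-LM_Iu)_+\|_p\le\tau\|u\|_p\qquad\text{for all }u.$$

Such an operator has a moderate norm in each $L_p$, $2<p<\infty$. A sum of a fixed number of operators of type $I$ has type $I$.

**Lemma 2.3.** *If $X$ has type $I$ and $Y$ has type $I'$, then $XY$ has type $I\cup I'$.*

**Proof.** We first show that for fixed $p>1$ and mild $\tau$ there is $L$ such that

$$\|(E_IE_{I'}v-LE_{I\cup I'}v)_+\|_p\le\tau\|v\|_p,\qquad v\ge0.\tag{2.2}$$

Let $\gamma$ correspond in (R2) to a mild $\tau'$, and take $L=1/\gamma$. Work in one cell $c\in\mathcal P_{I\cup I'}$, and let $e$ be the mean of $v$ there. Put $w=E_{I'}v$, $A=\{E_Iw>Le\}$, and $B=\{w>Le\}$. Both sets have measure at most $\gamma\mu(c)$, and

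$$(E_Iw-Le)_+\le E_I(1_{A\cap B}w).$$

By (R2), one of the cells composing $A$ or $B$ has at most $2\tau'$ of its measure in $A\cap B$. Remove that cell from $A$ or from $B$, and repeat. This splits $A\cap B$ into sets $F_1,F_2$ with $E_I1_{F_1}\le2\tau'$ and $E_{I'}1_{F_2}\le2\tau'$. Using Hölder's inequality for $F_1$ and the $\mathcal P_{I'}$-measurability of $w$ for $F_2$, we get

$$\|E_I(1_{A\cap B}w)\|_p\le\big((2\tau')^{1-1/p}+(2\tau')^{1/p}\big)\|w\|_p.$$

A suitable $\tau'$ gives (2.2).

Now use the two type conditions, and (2.2) with the exponent $p/2$:

$$|XYu|\le L'M_I(Yu)+v_1,\qquad|Yu|\le L''M_{I'}u+v_2,\qquad M_IM_{I'}u\le L'''M_{I\cup I'}u+v_3.$$

Choosing $L',L'',L'''$ in this order, we can make each of $\|v_1\|_p$, $L'\|v_2\|_p$, and $L'L''\|v_3\|_p$ at most $\tau\|u\|_p/3$. Since $M_I$ is sublinear and does not increase the $L_p$-norm, the lemma follows. ∎

**Lemma 2.4.** *Let $\Gamma_I$ have type $I$ for $I\subset S$, and put $\Gamma^I:=\mathrm{Id}+\sum_{I'\subset I}\Gamma_{I'}$. Assume that each $\Gamma^I$, $I\subsetneq S$, has an inverse of moderate norm in $L_2$. Then for every fixed $p>2$,*

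$$\|u\|_p\le L(\|\Gamma^Su\|_p+\|M_Su\|_p).\tag{2.3}$$

*If $\Gamma^S$ also has an inverse of moderate norm in $L_2$, then this inverse has a moderate norm in $L_p$.*

**Proof.** In this proof we allow the empty index, with $\Gamma_\emptyset=\Gamma^\emptyset=X_\emptyset=\mathrm{Id}$. Define $X_I$ recursively by $(\Gamma^I)^{-1}=\sum_{I'\subset I}X_{I'}$. We use induction on $|S|$, and prove in addition that $X_S$ has type $S$ under the last assumption of the lemma.

Put $C_I=\sum_{I'\cup I''=I}X_{I'}\Gamma_{I''}$ for $I\subsetneq S$. Then $\sum_{I'\subset I}C_{I'}=\mathrm{Id}$, so $C_I=0$ for nonempty $I\subsetneq S$. With $Y=\sum_{I\subsetneq S}X_I$ we obtain

$$Y\Gamma^S=\mathrm{Id}+C,\qquad C=\sum_{I'\subsetneq S,\ I'\cup I''=S}X_{I'}\Gamma_{I''}.$$

By the induction hypothesis and Lemma 2.3, $Y$ has a moderate norm in $L_p$ and $C$ has type $S$. Thus $\|Cu\|_p\le L\|M_Su\|_p+\|u\|_p/2$, and (2.3) follows.

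Under the last assumption, $(\Gamma^S)^{-1}$ acts separately on the cells of $\mathcal P_S$. Hence $M_S((\Gamma^S)^{-1}v)\le LM_Sv$. Together with (2.3) this gives the $L_p$-bound. These two bounds show that $X_S=-C(\Gamma^S)^{-1}$ has type $S$. ∎

## 3. Stable Generating Systems

Let $V_1,\dots,V_K$ be local spaces of moderate local dimension over the partitions $\mathcal P_{\{j\}}$ of a regular system. A combination of their atoms can be very small without being zero. We shall normalize such combinations, add them as new generators, and record the resulting linear relations. The difficulty is to keep the new generators bounded.

A *generating system of height $s$* on a set $\Omega'\subset\Omega$ has two ingredients.

The first is a list of at most $L$ functions $w_{c,i}$ for each $I$ with $|I|\le s$ and each $c\in\mathcal P_I$. They vanish outside $c\cap\Omega'$ and are bounded by $L$. Let $U_I$ be the space of vector-valued functions that are equal on each $c\in\mathcal P_I$ to a constant vector $(u_{c,i})_i$ of coefficients for the list of $c$. Using separate groups of coordinates, we regard the $U_I$ as orthogonal subspaces of one space $L_2(\Omega;\mathbf R^\ell)$, with $\ell$ moderate. Let $D_I$ be the orthogonal projection onto $U_I$. On $\bigoplus U_I$ define $Ju:=\sum u_{c,i}w_{c,i}$.

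The second is a positive semidefinite operator $N_I$ for each such $I$. Its range lies in $\bigoplus_{I'\subset I}U_{I'}$, it commutes with $1_c$ for $c\in\mathcal P_I$, and $|N_Iu|\le LM_Iu$.

For $|I|>s$ put $U_I=\{0\}$ and $N_I=0$. Write

$$U^S=\bigoplus_{I\subset S}U_I,\qquad J_S=J\sum_{I\subset S}D_I,\qquad N^S=\sum_{I\subset S}N_I.$$

Let $\Gamma^S$ be equal to $J_S^*J_S+N^S$ on $U^S$ and to the identity on its orthogonal complement. These operators have the form required in Lemma 2.4, with

$$\Gamma_I=-D_I+N_I+\sum_{I'\cup I''=I}(JD_{I'})^*(JD_{I''}).$$

Indeed, $JD_I$ and its adjoint are pointwise dominated by $LM_I$, so Lemma 2.3 applies.

Put $\eta_s:=n^{-30^{K+1-s}\log n}$. We call the system *stable* if the following hold.

(S1) For every atom $a\in V_j(c)$ there is $u\in U_{\{j\}}$, supported on $c$, with $\|u\|\le1$ and $\|1_{\Omega'}a-Ju\|\le\eta_1$.

(S2) $\|JN_I\|\le\eta_s^{1/3}$ for all $I$.

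(S3) The operators $\Gamma^S$, $|S|\le s$, are bounded below by a mild multiple of the identity.

**Lemma 3.1.** *For each $s\le K$ there is a stable generating system of height $s$ on a set of measure at least $1-s/(2K)$.*

**Proof.** Denote by $\mu_c$ the normalized measure on a cell $c$.

Let $s=1$. For $c\in\mathcal P_{\{j\}}$ let $v=(v_i)$ be a basis of $V_j(c)$ that is orthonormal in $L_2(\mu_c)$, and put

$$M=\eta_1^2\,\mathrm{Id}+\int_{c\cap\Omega'}vv^Td\mu_c.$$

Start with $\Omega'=\Omega$. As long as $v(x)^TM^{-1}v(x)>\Lambda$ for some such $c$ and some $x\in c\cap\Omega'$, delete $x$ from $\Omega'$. This lowers $\log\det M$ by at least $\Lambda\mu_c(\{x\})$. No deletion raises any of these determinants, and $\log\det M$ stays in an interval of moderate length. So for a suitable moderate $\Lambda$ we delete measure at most $1/(2K)$.

At the end, rotate each basis so that the functions $1_{\Omega'}v_i$ are orthogonal, with norms $s_i\le1$ in $L_2(\mu_c)$. The list of $c$ consists of the $1_{\Omega'}v_i/s_i$ with $s_i>\eta_1$. These functions are bounded by $(2\Lambda)^{1/2}$. With $N_{\{j\}}=0$, conditions (S1)–(S3) hold.

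We now pass from height $s-1$ to height $s$ in five steps. Write $\eta=\eta_s$, so that $\|JN^S\|\le\eta^9$.

*Step 1. Removing a set.* Call $F$ *$\theta$-thin* if every cell of every $\mathcal P_I$ either lies in $F$ or has at most $\theta$ of its measure in $F$. The system *reduced by $F$* is obtained as follows. Discard the lists of the cells lying in $F$, multiply the other generators by $1_{\Omega\setminus F}$, and replace $N_I$ by $DN_ID$. Here $D$ is the projection onto the remaining coefficients.

The new operator $J'$ satisfies $J'Du=1_{\Omega\setminus F}Ju$, so (S1) and (S2) persist. If $u=Du$, then $\|1_FJu\|^2\le L\theta\|u\|^2$. Hence there is a mild $\theta_0$ such that (S3) persists, with half the constant, for all $\theta_0$-thin $F$.

*Step 2. A potential.* Let $F$ be $\theta_0$-thin, let $|S|=s$, and let $c\in\mathcal P_S$ not lie in $F$. For the rest of the proof, norms and inner products of functions on $c$ refer to $\mu_c$. For the reduced system, let $U$ be the part of $U^S$ supported on $c$, and let $J$, $G=J^*J$, and $N=N^S$ act on $U$.

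Let $\Pi$ be the spectral projection of $N$ for $(\eta^4,\infty)$. Put $\tilde J=J(\mathrm{Id}-\Pi)$, $\tilde G=\tilde J^*\tilde J$, and $\tilde N=N\Pi$. Then

$$\|J-\tilde J\|\le\eta^4,\qquad\|N-\tilde N\|\le\eta^4,\qquad\tilde G\tilde N=0.\tag{3.1}$$

By (R1), $\dim U\le n^2$ and $\|u\|_\infty\le C_Kn^{2/p}\|u\|_p$ on $U$. Thus (2.3) and (3.1) give

$$\|u\|_p\le L(p)\big(\|(\tilde G+\tilde N)u\|_p+\|u\|\big),\qquad u\in U,$$

uniformly in $F$ and $c$. Choose a mild $\lambda_0$ such that, for each integer $p>2$, eventually $\lambda_0L(p)\le1/2$.

Let $Y$ be the spectral subspace of $\tilde G+\tilde N$ for $[0,\lambda_0]$. The maximum $\rho$ of $\|u\|_p/\|u\|$ on $Y$ satisfies $\rho\le L(p)(\lambda_0\rho+1)$, so $\rho\le2L(p)$. As $p$ is arbitrary, $\|u\|_\infty\le L\|u\|$ on $Y$. An orthonormal basis $y_i$ of $Y$ then satisfies $\sum|y_i(x)|^2\le\ell L^2$, so $\dim Y$ is moderate. We fix a moderate $h\to\infty$, independent of $F$ and $c$, such that

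$$\dim Y\le h,\qquad\|u\|_\infty\le h\|u\|\quad(u\in Y),\qquad\|J\|,\|N\|\le h.\tag{3.2}$$

Put

$$\lambda=\frac{\lambda_0}{1+2\log(1/\eta)},\qquad\xi=\frac{\lambda}{h^3},\qquad\theta=\min\Big(\theta_0,\frac{\xi^4}{h^2}\Big).$$

For a subspace $Z\subset U$ let the subscript $Z$ denote compression to $Z$, and define

$$\psi(Z):=\log\det\big(\lambda^{-1}(G+\eta^2\mathrm{Id})_Z\big)+\lambda^{-1}\operatorname{tr}N_Z,\qquad\Psi(F):=\min_Z\psi(Z),$$

with $\psi(\{0\})=0$.

Replacing $G,N$ by $\tilde G,\tilde N$ changes $\psi$ by $o(1)$, uniformly in $Z$. By concavity of the logarithm, the modified expression is at least the trace of the compression to $Z$ of

$$\log\big(\lambda^{-1}(\tilde G+\eta^2\mathrm{Id})\big)+\lambda^{-1}\tilde N.$$

Equality holds for subspaces invariant under $\tilde G$. Since $\tilde G$ and $\tilde N$ commute, the modified expression is minimized by the negative spectral subspace of this operator. From now on $Z$ denotes that subspace. On it $\tilde G\le\lambda$ and $\tilde N\le2\lambda\log(1/\eta)$, so $Z\subset Y$. Therefore

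$$\psi(Z)\le\Psi(F)+o(1),\qquad-2h\log(1/\eta)-1\le\Psi(F)\le0.\tag{3.3}$$

Let $z_i$ be an orthonormal basis of $Z$ consisting of joint eigenvectors of $\tilde G$ and $\tilde N$, and put $s_i=\|\tilde Jz_i\|\le1$. Call $i$ *active* if $s_i>\eta^{1/2}$. For active $i$ the functions $w_i=\tilde Jz_i/s_i$ are orthonormal, and $\tilde Nz_i=0$.

*Step 3. The process.* We use the closed sets of Lemma 2.2 for the above $\theta$, and start with $F=\emptyset$. To *treat* a cell $c\in\mathcal P_S$, $|S|=s$, means to compute $z_i,s_i,w_i$ for the current $F$, to store them in place of any earlier data for $c$, and to replace $F$ by the closure of

$$F\cup\Big\{x\in c:\sum_iw_i(x)^2>\Lambda\Big\}.\tag{3.4}$$

The moderate number $\Lambda$ is chosen in Step 5.

A cell $c\not\subset F$ is *settled* if it has been treated and if its stored data and the current $U,J,N$ satisfy

$$\Big\|Ju+1_{\Omega\setminus F}\sum_it_iw_i\Big\|^2+\langle Nu,u\rangle+\sum_i(\langle u,z_i\rangle-s_it_i)^2\ge\xi^4(\|u\|^2+|t|^2).\tag{3.5}$$

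This is required for all $u\in U$ and all $t$ that vanish at the inactive indices. We treat unsettled cells $c\not\subset F$, one at a time, as long as there are any.

*Step 4. Descent of the potential.* Suppose that the data of $c$ were computed for $F$ and that $c$ is unsettled for a later set $F'$. We claim that

$$\Psi(F')\le\Psi(F)-1.\tag{3.6}$$

Primes refer to $F'$, and $D:U\to U'$ is the projection. Since $\mu_c(F')\le\theta$, (3.2) gives $\|z-Dz\|\le\xi^2\|z\|$ for $z\in Z$. Put $Z'=DZ$, and consider the quadratic forms

$$Q(z)=\|Jz\|^2+\eta^2\|z\|^2,\qquad Q'(z)=\|J'Dz\|^2+\eta^2\|Dz\|^2$$

on $Z$. We have $Q'\le Q$. Passing from $z_i$ to $Dz_i$ changes the logarithm of the Gram determinant by $O(h\xi^2)$ and the trace term by $O(h^2\xi^2/\lambda)$. Hence

$$\psi'(Z')\le\Psi(F)+\log(\det Q'/\det Q)+o(1)\le\Psi(F)+o(1).\tag{3.7}$$

Take $(u,t)$ violating (3.5) for $F'$, with $\|u\|^2+|t|^2=1$. Write $u=y+v$ with $y\in Z'$ and $v\perp Z'$. The third term in (3.5) shows that

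$$y=\sum_is_it_iz_i+O(\xi^2).\tag{3.8}$$

Suppose first that $\|v\|\ge\xi$. Adjoin $v$ to $Z'$. The determinant in $\psi'$ is multiplied by

$$\frac1{\lambda\|v\|^2}\min_{x\in v+Z'}\big(\|J'x\|^2+\eta^2\|x\|^2\big).$$

Take $x=u+\sum(t_i/s_i)Dz_i$, with the sum over active $i$. Then $\|J'x\|\le\xi^2+\eta^{7/2}$ and $\eta^2\|x\|^2\le4\eta$. So the multiplier is at most $2\xi^2/\lambda=o(1)$.

Next, $\langle N'u,u\rangle\le\xi^4$, while (3.8) and $\tilde Nz_i=0$ for active $i$ give $\langle N'y,y\rangle=O(h\xi^4)$. The trace term therefore grows by only $O(h\xi^2/\lambda)=o(1)$. Together with (3.7) this proves (3.6).

Suppose now that $\|v\|<\xi$. Then $u=\sum s_it_iz_i+O(\xi)$, and so $|t|\ge1/2$. The first term in (3.5) gives

$$\Big\|1_{\Omega\setminus F'}\sum_i(1+s_i^2)t_iw_i\Big\|=O(h\xi).$$

For $z=\sum(1+s_i^2)(t_i/s_i)z_i$ we thus have $Q(z)\ge1/5$ and $Q'(z)=O(h^2\xi^2)=o(1)$. Since $Q'\le Q$, it follows that $\det Q'/\det Q=o(1)$. Again (3.7) gives (3.6).

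*Step 5. The new system.* By (3.3) and (3.6), each cell is treated at most $2h\log(1/\eta)+2$ times, so the process ends. Each set added in (3.4) has measure at most $h\mu(c)/\Lambda$, and the final $F$ is the closure of the union of these sets. Neither $h$ nor $\theta$ depends on $\Lambda$. By Lemma 2.2, a suitable moderate $\Lambda$ gives $\mu(F)\le1/(2K)$.

Reduce the system by this $F$. To each $c\in\mathcal P_S$, $|S|=s$, not lying in $F$, attach the stored functions $1_{\Omega\setminus F}w_i$. They are bounded by $\Lambda^{1/2}$. Let $e_i\in U_S$ be their unit coefficient vectors, with $e_i=0$ for inactive $i$. On $c$ define

$$N_S=\sum_i\langle\cdot,\rho_i\rangle\rho_i,\qquad\rho_i=Dz_i-s_ie_i.$$

By (3.2), $|N_Su|\le LM_Su$. By (3.1), $\|J\rho_i\|\le2\eta^{1/2}$ for all $i$, which gives (S2). Finally, the left side of (3.5) is the quadratic form of the new $\Gamma^S$ at $u+\sum t_ie_i$. All remaining cells are settled, so (S3) holds. ∎

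## 4. Finite Collections of Local Spaces

In this section $(\Omega,\mu)$ is any probability space. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Theorem 4.1.** *For all $K$ and $\varepsilon>0$ there are $\delta\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, $L=n^\varepsilon$, and $\eta=n^{-\log n}$. Let $V_1,\dots,V_K$ be local spaces of local dimension at most $n^\delta$, where $V_j$ has at most $n_j\le n$ cells.*

(a) *There is a linear contraction $T:L_2\to\mathbf R^M$, $M\le L\max n_j$, such that for every atom $a$ of $V_j$ we have $\|Ta\|^2\ge\|a\|^2-\eta$, and $Ta$ is within $\eta$ of a vector $x$ with $|x|_1\le L$ supported in the first $Ln_j$ coordinates.*

(b) *For every $n_*\ge1$ there are an orthogonal projection $P$ of rank at most $Ln_*$ and $2^K-1$ local spaces $W_I$, each with at most $Ln_*$ cells and local dimension at most $L$, such that the following holds. For every atom $a$ of $V_j$, the function $Pa$ is within $\eta$ of a combination of atoms of the $W_I$ of weight at most $L$. If $n_j\le n_*$, then also $\|a-Pa\|\le\eta$.*

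**Proof.** *Step 1. The regular case.* Take the setting of Section 3 and a stable system of height $K$ on $\Omega'$. We prove (a) and (b) in $L_2(\Omega')$ for the restricted atoms, again denoted by $a$, with moderate $L$. The sign $\approx$ means equality up to $O(n^{-9\log n})$ in norm.

Put

$$A_S=(\Gamma^S)^{-1/2}J_S^*,\qquad Q_S=A_S^*A_S=J_S(\Gamma^S)^{-1}J_S^*.$$

Then $0\le Q_S\le\mathrm{Id}$. By (S2), $\Gamma^SN^S\approx N^S\Gamma^S$. Using (S2) and (S3) we get $J_S(\Gamma^S)^{-1}N^S\approx0$, that is, $Q_SJ_S\approx J_S$. Consequently,

$$Q_SQ_{S'}\approx Q_{S'}\quad(S'\subset S),\qquad Q_Sa\approx a\quad(a\text{ an atom of }V_j,\ j\in S).\tag{4.1}$$

Lemma 2.4 applies to the operators $(\Gamma^S+t)/(1+t)$, uniformly in $t\ge0$. Since

$$(\Gamma^S)^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(\Gamma^S+t)^{-1}dt,$$

both $(\Gamma^S)^{-1}$ and $(\Gamma^S)^{-1/2}$ have moderate norms in $L_p$ for every fixed $p>2$. On $U^S$ we have $\|u\|_\infty\le C_Kn^{2/p}\|u\|_p$, so their norms on $U^S$ are moderate in $L_\infty$. By self-adjointness they are moderate in $L_1$. The operators $J_S$ and $J_S^*$ also have moderate $L_1$-norms. Hence so do $A_S$, $Q_S$, and $(\Gamma^S)^{-1}J_S^*$.

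Write $\alpha_j=\alpha_{\{j\}}$. An atom $a$ of $V_j$ satisfies $\|a\|_1\le Ln^{-\alpha_j/2}$. Suppose that $\alpha_i\le\alpha_j$ for all $i\in S$. Then $\alpha_I\le\alpha_j$ for all $I\subset S$. In the natural orthonormal coordinates of $U^S$ this gives

$$\dim U^S\le Ln_j,\qquad|u|_1\le Ln^{\alpha_j/2}\|u\|_1\quad(u\in U^S).\tag{4.2}$$

To prove (a), number the spaces so that $\alpha_1\le\dots\le\alpha_K$. Write $A_s,Q_s$ for the operators with $S=\{1,\dots,s\}$, put $Q_0=0$, and define

$$Tf=\big(A_s(\mathrm{Id}-Q_{s-1})f\big)_{s=1}^K.$$

By (4.1), $T^*T\approx\sum_s(Q_s-Q_{s-1})=Q_K$. Thus $T$ becomes a contraction after division by a number $\approx1$, and $\|Ta\|^2\approx\|a\|^2$. For an atom of $V_j$ the components with $s>j$ are $\approx0$. By (4.2), the other components occupy at most $Ln_j$ coordinates and have moderate $\ell_1$-norm.

To prove (b), take $P=0$ if all $n_j>n_*$. Otherwise let

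$$S=\big\{j:\alpha_j\le\max\{\alpha_i:n_i\le n_*\}\big\},$$

and let $P$ be the spectral projection of $Q_S$ for $(1/2,1]$. Then $P\approx Q_S$ and $\operatorname{rank}P\le\dim U^S\le Ln_*$. For $I\subset S$ let $W_I$ be spanned by the lists of the cells of $\mathcal P_I$. Let the other $W_I$ be zero spaces with one cell.

For $j\in S$ the assertions follow from (4.1) and (S1). For $j\notin S$ we have $Pa\approx J_Su$ with $u=(\Gamma^S)^{-1}J_S^*a$, and $|u|_1\le L$ by (4.2). The operator $J_S$ takes each coordinate unit vector to a moderate multiple of an atom of some $W_I$. This proves (b).

*Step 2. One piece of a finite space.* For all $K,\varepsilon$ there are $\delta,n_0$ with the following property. If $\Omega$ is finite and the hypotheses of the theorem hold, with $n_*$ given, then there is a set $E$ with $\mu(E)\ge n^{-\varepsilon/4}$ on which (a) and (b) hold for the restricted atoms, with $L=n^{\varepsilon/4}$ and error $n^{-2\log n}$.

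Otherwise there would be counterexamples with $n\to\infty$ and $\delta\to0$. Their local dimensions are moderate. Lemma 2.1, Lemma 3.1, and Step 1 then give a contradiction along a subsequence.

*Step 3. Exhaustion.* Take a finite partition that refines the given ones and is so fine that its conditional expectation moves every atom by at most $\eta/10$. This expectation maps local spaces to local spaces and atoms to atoms. By composing $T$ and $P$ with it, we reduce the theorem to finite $\Omega$, with error $\eta/2$.

Let $\rho=1+\sum v^2$, where $v$ runs over orthonormal bases of all the $V_j(c)$. Then $\int\rho\,d\mu\le n^3$. Multiplication by $(\int\rho\,d\mu/\rho)^{1/2}$ preserves supports and maps $L_2(\mu)$ isometrically onto $L_2$ of the probability measure proportional to $\rho\mu$. So we may assume that all atoms are bounded by $n^{3/2}$.

Apply Step 2 to $\Omega$, then to the complement of the piece obtained, and so on, normalizing the measure each time. After $O(n^{\varepsilon/4}\log^2n)$ steps the remainder has measure at most $n^{-4\log n}$. Every atom has norm at most $n^{3/2-2\log n}$ there.

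Take the direct sum of the maps $T$ of the pieces, with their coordinates interleaved. Take also the direct sum of the projections $P$ and, for each $I$, of the spaces $W_I$. The bounds and errors are multiplied by at most the number of pieces. For large $n$ this proves the theorem. ∎

## 5. Construction of the Basis

The next lemma moves a subspace of small dimension into a few coordinates.

**Lemma 5.1.** *Let $Z\subset\mathbf R^M$ have dimension at most $r$, where $r\ge1$. Let $s\ge0$ be an integer, and put $r^*=r(3+\log_2M)$. There is an orthogonal map $O$ that fixes the first $s$ unit vectors and takes $Z$ into the first $s+r^*$ coordinates. Moreover, each $Oe_i$ has at most $r^*$ nonzero coordinates, all among the first $2i+r^*$.*

**Proof.** Divide the coordinates after the $s$th into consecutive groups of sizes $r,2r,4r,\dots$, and divide each group into blocks of size $r$. The last group and block may be shorter.

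In each group, pair the blocks. On each pair apply an orthogonal map that takes the projection of $Z$ into the first block, and set the second block aside. Repeat with the remaining blocks and the current image of $Z$, until one block is left in each group. A unit vector $e_i$ stays in its group, which ends no later than coordinate $2i+r$. It leaves at most $r$ nonzero entries in each round.

Finally, move the surviving blocks, at most $1+\log_2M$ of them, to the places just after the $s$th. Keep the order of the other coordinates. ∎

**Proof of Theorem 1.2.** Let the family be $\{V_k^\nu\}$, $\nu=1,2,\dots$, with constants $b_\nu$.

*The scales.* For integers $k$ and $p\ge10$ let $\mathcal E(k,p)$ be the collection of spaces $V_l^\nu$ with $\nu\le p$ and $l=[ik/p]$, $0\le i\le p^3$.

Apply Theorem 4.1(b) to it with $n=2^{2p^2k}$, the cell bounds $b_\nu2^l$, and $n_*=2^k\max_{\nu\le p}b_\nu$. We obtain a projection $P(k,p)$ and a collection $\mathcal W(k,p)$ of local spaces. For fixed $p$ we can take $L=2^{o(k)}$, by letting $\varepsilon$ tend to zero slowly.

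For $p'\in\{p,p+1\}$ we can therefore apply Theorem 4.1(a), with the same $n$, to

$$\mathcal E(k,p)\cup\mathcal W(k,p)\cup\mathcal W(p^2k,p').$$

This gives a contraction $T(k,p,p')$, again with $L=2^{o(k)}$. All errors are at most $2^{-k^2}$.

Choose $k(p)\ge p^{10}$ so that, for $k\ge k(p)$, these values of $L$ multiplied by $\max_{\nu\le p}b_\nu$ are at most $2^{k/p}$. Put $p_0=10$, $k_0=k(10)$, and $k_{j+1}=p_j^2k_j$. Put $p_{j+1}=p_j+1$ if $k_{j+1}\ge k(p_j+1)$, and $p_{j+1}=p_j$ otherwise. Then $p_j\to\infty$. We write

$$\mathcal E_j=\mathcal E(k_j,p_j),\qquad P_j=P(k_j,p_j),\qquad T_j=T(k_j,p_j,p_{j+1}),\qquad\Lambda_j=2^{k_j/p_j}.$$

*The basis.* We construct increasing spaces

$$X_j=\operatorname{Ran}P_j\oplus Z_j\oplus Y_j$$

such that $Y_j$ is orthogonal to all spaces of $\mathcal E_j$ and

$$\dim X_j\le\Lambda_j^32^{k_j},\qquad\dim Z_{j+1}\le2^{2k_j}.\tag{5.1}$$

Start with $X_0=\operatorname{Ran}P_0$ and any orthonormal basis $\Phi_0$ of it. Let $\{y_j\}$ be dense in $L_2$. Given $X_j$, put

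$$X_j^+=X_j+\sum_{\nu\le p_j}V_{k_j}^\nu+\mathbf Ry_j,\qquad Z_{j+1}=(\mathrm{Id}-P_{j+1})X_j^+,\qquad X'=\operatorname{Ran}P_{j+1}\oplus Z_{j+1}.$$

Then $\dim X_j^+\le2^{2k_j}$ and $X_j^+\subset X'$.

Append $\dim X'$ coordinates to the contraction $T_j$ so as to obtain an isometry $\tilde T:X'\to\mathbf R^{M'}$. The appended part of $\tilde Tf$ has norm $\|(\mathrm{Id}-T_j^*T_j)^{1/2}f\|$. This seminorm is at most $2^{-k_j^2/2}$ on every atom used in the definition of $T_j$.

Apply Lemma 5.1 twice:

- Let $O_1$ correspond to the subspace $\tilde TZ_j$ and $s=0$. Here $r^*=2^{o(k_j)}$.
- Let $O_2$ correspond to the subspace $O_1\tilde T(X_j+Z_{j+1})$ and $s=2^{p_jk_j}$. Here $r^*\le2^{3k_j}$.

Choose a space $Y_{j+1}$ of dimension $M'-\dim(X'\ominus X_j)$ that is orthogonal to $X'$ and to all spaces of $\mathcal E_{j+1}$. This is possible because $L_2$ is infinite-dimensional. Put $X_{j+1}=X'\oplus Y_{j+1}$.

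Extend the restriction of $O_2O_1\tilde T$ to $X'\ominus X_j$ to an isometry of $X_{j+1}\ominus X_j$ onto $\mathbf R^{M'}$. The preimages of the unit vectors, in their order, form the block $\Phi_{j+1}$. Since $M'\le\Lambda_j\Lambda_{j+1}2^{k_{j+1}}+\dim X'$, the bounds (5.1) persist.

The blocks $\Phi_0,\Phi_1,\dots$ form an orthonormal basis $\Phi$, because $y_j\in X_{j+1}$. Let $\Pi_X$ denote the orthogonal projection onto $X$. If $f\perp Y_{j+1}$, its coefficient vector in the block $\Phi_{j+1}$ is

$$O_2O_1\tilde T(\Pi_{X'}f-\Pi_{X_j}f).\tag{5.2}$$

*The coefficients of an atom.* Let $a$ be an atom of a space $V_l^\nu\in\mathcal E_j$ with $k_j<l\le k_{j+1}$, and let $j$ be large. Call a vector *negligible* if its norm is $O(2^{-k_j^{3/2}})$. Since $p_j^{10}\le k_j$, we have $\log\dim X_{j+2}=O(k_j^{7/5})$. Negligible vectors are therefore smaller than any fixed negative power of $\dim X_{j+2}$. All errors from Theorem 4.1 that occur below are negligible.

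We have $a\in V_{k_{j+1}}^\nu$. Hence $a\in X_{j+2}$, and $a$ is orthogonal to $Y_j$ and $Y_{j+1}$. Splitting $a$ into atoms of $V_{k_{j+1}}^\nu$ shows that $a-P_{j+1}a$ is negligible. So the coefficients of $a$ in $\Phi_{j+2}$ are negligible, and all later ones vanish.

The blocks up to $\Phi_{j-1}$ have $2^{o(l)}$ elements in all. They contribute at most $2^{o(l)}$ to the $\ell_1$-norm.

For the block $\Phi_j$ we use (5.2) with $j-1$ in place of $j$. The vector in parentheses is $P_ja+z$, where $z\in X_{j-1}+Z_j$ and $\|z\|\le2$. By parts (b) and (a) of Theorem 4.1, $|\tilde TP_ja|_1\le2\Lambda_{j-1}\Lambda_j$. The maps $O_1,O_2$ of that stage increase this by at most $2^{O(k_{j-1})}$ times. The image of $z$ lies in the first $2^{p_{j-1}k_{j-1}}+2^{3k_{j-1}}=2^{o(l)}$ coordinates. So this block also contributes at most $2^{o(l)}$. By (5.1), the blocks up to $\Phi_j$ have at most $2^{l+o(l)}$ elements.

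For the block $\Phi_{j+1}$ the vector in parentheses in (5.2) is

$$(\Pi_{X'}a-P_ja)-\Pi_{Z_j}a.$$

The first part differs negligibly from $a-P_ja$. Up to a negligible vector, its image under $\tilde T$ has $\ell_1$-norm at most $2\Lambda_j^2$ and lies in the first $\Lambda_j^22^l$ coordinates. The map $O_1\tilde T$ takes the second part into the first $2^{o(l)}$ coordinates. After $O_1$ we thus have, up to a negligible vector, a vector of $\ell_1$-norm at most $2^{o(l)}$ in the first $2^{l+o(l)}$ coordinates.

If $l\le p_jk_j/2$, then $O_2$ fixes this vector. If $l>p_jk_j/2$, then the number $r^*$ for $O_2$ is $2^{o(l)}$, and both bounds persist by Lemma 5.1.

We have shown that the coefficient sequence of $a$ is a sum of two sequences. The first has $\ell_1$-norm at most $2^{o(l)}$ and lies in the first $2^{l+o(l)}$ places. The second is negligible and lies in the first $\dim X_{j+2}$ places.

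Finally, fix $\nu$, and let $k_j<k\le k_{j+1}$ with $p_j\ge\nu$. An atom of $V_k^\nu$ is a sum of at most $b_\nu^{k_j/p_j+1}=2^{o(k)}$ atoms of the kind just considered, with $l=k+o(k)$. This proves (1.2) and (1.3) for large $k$. The finitely many remaining spaces $V_k^\nu$ lie in one $X_j$ and affect only the constant $C$. ∎

## 6. Approximation of Function Classes

We begin with the upper estimates.

**Proof of Theorem 1.3(i).** For $q<1$ we have $H_q^r(\mathcal V)\subset H_1^{r-1/q+1}(\mathcal V)$, so we may assume $1\le q\le2$.

Choose an orthonormal basis of $V_k$ consisting of atoms. The passage from coordinates in this basis to coefficients in $\Phi$ is an isometry in $\ell_2$. By (1.2) it has norm at most $C2^{\varepsilon k}$ in $\ell_1$. By interpolation, the coefficients of $f_k$ in $\Phi$ have $\ell_q$-norm $\ll2^{-k(r-\beta-\varepsilon)}$. We take $\varepsilon<r-\beta$.

Given $m$, let $l$ be the largest integer with $2^{(1+\varepsilon)l}\le m$. The function $\sum_{k\le l}f_k$ is a sum of $O(m)$ atoms. By (1.3) with $A=r+1$, its first $m$ terms approximate it with error $\ll m^{-r}$.

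The coefficients of $\sum_{k>l}f_k$ have $\ell_q$-norm $\ll2^{-l(r-\beta-\varepsilon)}$. By Stechkin's inequality, deleting the $m$ largest entries of a sequence $x$ leaves an $\ell_2$-norm of at most $m^{-\beta}|x|_q$. Hence

$$\sigma_{2m}(H_q^r(\mathcal V),\Phi)\ll m^{-\beta-(r-\beta-\varepsilon)/(1+\varepsilon)}.$$

Since $\varepsilon$ is arbitrary, the assertion follows. ∎

**Proof of Theorem 1.1.** Fix $\kappa=\kappa_\nu$, $d=d_\nu$, and $R$. Divide the $j$th side of $[0,2\pi)^d$ into $2^{[kg(R)/R_j]}$ equal intervals. Take the piecewise polynomials on this grid that have degree at most $[R_j]$ in $x_j$. Their compositions with $\kappa$ form a multiresolution $\mathcal V(\kappa,R)$, with cells of measure between $2^{-k}$ and $2^{d-k}$.

We use the Jackson estimate for tensor product splines (see [6]): every function in $NH_q^R$ is approximated in $L_q$ by these piecewise polynomials with error $\ll2^{-kg(R)}$. Taking differences of consecutive approximants, we write each $f\in NH_q^R(\kappa)$ as $\sum f_k$, with $f_k\in V_k$ and $\|f_k\|_q\ll2^{-kg(R)}$.

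For $1\le q\le2$, the equivalence of norms on polynomials gives $\|1_cf_k\|\ll2^{k\beta}\|1_cf_k\|_q$. Thus $NH_q^R(\kappa)$ lies in a constant multiple of $H_q^{g(R)}(\mathcal V(\kappa,R))$.

Apply Theorems 1.2 and 1.3(i) to the countable family $\mathcal V(\kappa_\nu,R)$ with rational $R$. The upper bound in (1.1) for all parameters then follows from the standard embeddings $NH_q^R\subset C\cdot NH_q^{R'}$ for $R'\le R$, and $NH_q^R\subset NH_2^R$ for $q>2$.

For the lower bound we use Kashin's lemma [9] (see [16, Lemma 3.2]). It states that there is $c_0>0$ such that, for any orthonormal $e_1,\dots,e_N$ in a Hilbert space and any orthonormal basis $\Phi$ of that space,

$$\sigma_m\Big(\Big\{\sum_ix_ie_i:|x_i|\le1\Big\},\Phi\Big)\ge\tfrac34N^{1/2},\qquad m\le c_0N.$$

Let the $e_i$ be normalized copies of a smooth bump in the $N$ cells of the above grid, composed with $\kappa$. Their cube, multiplied by $cN^{-g(R)-1/2}$ with a small $c=c(R)>0$, lies in $NH_\infty^R(\kappa)$. Taking $N$ of order $m/c_0$ completes the proof. ∎

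We turn to the lower estimate for $q<1$.

**Proof of Theorem 1.3(ii).** Let $x_i,y_i'$, $i\ge1$, be independent random signs. For $k=2,4,8,\dots$ put

$$y_{k+1}=x_{k+1}\,\omega_k(x_1,\dots,x_k;y_1,\dots,y_k),$$

where the sign-valued functions $\omega_k$ are chosen below. For all other indices put $y_i=y_i'$. The $y_i$ are again independent random signs. Let $V_k^1$ and $V_k^2$ consist of the functions of $(x_1,\dots,x_k)$ and of $(y_1,\dots,y_k)$, respectively.

Fix a large power of two $k$, suppose that the earlier functions $\omega$ have been chosen, and put $N=2^k$. For $i,j\in\{\pm1\}^k$ consider the Haar functions

$$e_i=N^{1/2}x_{k+1}1_{\{(x_1,\dots,x_k)=i\}},\qquad e_j'=N^{1/2}y_{k+1}1_{\{(y_1,\dots,y_k)=j\}}.$$

The pair of initial segments is uniformly distributed on a set $\Theta$ with $N^2/k\le\#\Theta\le N^2$. On this set

$$\langle e_i,e_j'\rangle=\gamma\,\omega_k(i,j),\qquad\gamma=N/\#\Theta,\qquad\gamma^2\#\Theta\ge1.$$

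Let $m=[N/k^3]$. Suppose that in some orthonormal basis all these $2N$ functions have $m$-term error at most $N^{-1/2}/100$. Round the coefficients to multiples of $N^{-2}$. We obtain approximants $\tilde e_i,\tilde e_j'$ with errors at most $\tau=N^{-1/2}/50$. Bessel's inequality gives

$$\sum_{i,j}|\langle e_i,e_j'\rangle-\langle\tilde e_i,\tilde e_j'\rangle|^2\le3(2N\tau^2+N^2\tau^4)\le\frac1{100}.$$

So the sign of $\langle\tilde e_i,\tilde e_j'\rangle$ agrees with $\omega_k$ on at least $99\%$ of $\Theta$.

The approximants use at most $2Nm$ basis elements. Whatever the basis, the matrix $(\langle\tilde e_i,\tilde e_j'\rangle)$ therefore belongs to a fixed set of at most $(CN^4)^{2Nm}=2^{o(\#\Theta)}$ matrices. Each of them is compatible with at most $2^{\#\Theta/2}$ sign functions on $\Theta$. Hence we can choose $\omega_k$ so that no such basis exists.

For a suitable $c>0$, the functions $cN^{-r+\beta}e_i$ and $cN^{-r+\beta}e_j'$ belong to $H_q^r(\mathcal V^1)$ and $H_q^r(\mathcal V^2)$, respectively. Thus, for every $\Phi\in\mathbf O$,

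$$\max_{\nu=1,2}\sigma_m(H_q^r(\mathcal V^\nu),\Phi)\gg N^{-r+\beta-1/2}=N^{-r+1/q-1}.$$

Since $N=m^{1+o(1)}$ along this sequence, the proof is complete. ∎

**Remark 6.1.** Countability cannot be dropped from Theorem 1.2, since every unit vector $f$ is an atom of the multiresolution $V_k=\mathbf Rf$.

Locality cannot be dropped either. Let $e_i$ be the $N$ Haar functions of one level, and let $w_j$ be the Walsh functions with the same span. Suppose that all of them have coefficient sequences of $\ell_1$-norm at most $L$ in $\Phi$. Each $e_i$ then has a coefficient of size at least $1/L$. By Bessel's inequality, these coefficients occur at no fewer than $N/L^2$ elements $\varphi$. For each such element, $\sum_j|\langle w_j,\varphi\rangle|\ge N^{1/2}/L$. Hence $NL\ge N^{3/2}/L^3$, that is, $L\ge N^{1/8}$.
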